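# Geometric Resampling in Constant Time: A Best-of-Both-Worlds Guarantee for Episodic MDPs with Unknown Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the computation needed for a Best-of-Both-Worlds (BOBW) guarantee in tabular episodic Markov decision processes with unknown transitions and bandit feedback. Loss estimation in this problem involves inverse visiting probabilities. Geometric resampling avoids computing them, but it needs a model to simulate. We propose Passive Geometric Resampling, in which later episodes serve as the resamples. Consider $S$ states in total, $A$ actions, and a known number $T$ of episodes of length $H$. After initializing $O(SA)$ numbers, our policy performs $O(1)$ unit-cost real operations per step in the worst case, and it never estimates a transition probability. Its pseudo-regret against adaptive adversaries is $\tilde O(H^{7/4}\sqrt{SAT})$, which is minimax optimal up to $H^{3/4}$ and logarithmic factors. For i.i.d. losses with a unique optimal action in every state and gaps at least $\Delta\in(0,1]$, the same policy has pseudo-regret $O(H^3SA\log T\log(AT)/\Delta)$.

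## 1. Introduction

An episodic Markov decision process (MDP) extends the multi-armed bandit to decisions whose effects last for several steps. In each of $T$ episodes, a player takes $H$ actions, moves between states according to an unknown transition kernel, and observes only the losses along the way. Performance is measured by the pseudo-regret against the best fixed policy.

The losses may be stochastic or adversarial. Regret can be logarithmic in $T$ in the first case, whereas $\sqrt T$ is the best possible order in the second. A policy that nearly attains both rates without knowing the setting has a Best-of-Both-Worlds (BOBW) guarantee (Bubeck & Slivkins, 2012; Zimmert & Seldin, 2021).

Much recent work asks how cheaply this guarantee can be obtained. For $K$-armed bandits, Follow-the-Perturbed-Leader (FTPL) attains it without convex optimization (Honda et al., 2023). The main cost of FTPL is Geometric Resampling (GR; Neu & Bartók, 2016), which estimates an inverse probability by simulating the policy repeatedly. Chen, Lee & Honda (2025) reduced this cost from $O(K^2)$ to $O(K\log K)$ per round. For the adversarial guarantee alone, Sato & Ito (2025) implemented EXP3 in constant expected time.

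One motivation for this line of work is to reach larger problems such as MDPs. There, GR meets a further obstacle: the visiting probabilities depend on the unknown transitions, so the player cannot simulate them directly. The FTPL policies of Dai et al. (2022) plan in a known or estimated model. The BOBW policies of Jin et al. (2021), Dann et al. (2023) and Li et al. (2026) optimize over confidence sets of transitions. Levy et al. (2026) recently gave a model-free policy for oblivious adversaries, but we know of no gap-dependent bound for it. Appendix A gives more details.

**Contribution of the Paper** We show that a BOBW guarantee in an unknown MDP needs only constant time per step and $O(SA)$ memory. Our technique, Passive Geometric Resampling (PGR), uses the episodes that are played anyway as resamples. These come from a changing policy, so they bias the estimator. We show that slowly shrinking the stored values makes the bias optimistic, even against an adaptive adversary. The resulting policy is SARSA with step size one, combined with this shrinkage, a softmax rule and an entropy term.

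Table 1 summarizes the results, which assume that $T$ is known and that real arithmetic has unit cost. To our knowledge, no earlier BOBW policy for MDPs with unknown transitions runs in constant time per step. Both of our regret bounds also improve on those of Dann et al. (2023) in $S$ and in $H$. We do not attain the minimax dependence on $H$.

*Table 1.* Leading regret terms for unknown transitions and bandit feedback, without logarithmic factors. $S$ counts the states of all layers. The stochastic bounds assume a unique optimal action in every state. A dash means that we know of no such bound.

| Policy | Adversarial | Stochastic | Computation |
|---|---|---|---|
| Dai et al. (2022) | $HS\sqrt{AT}$ | – | Repeated planning |
| Dann et al. (2023) | $H^2S\sqrt{AT}$ | $H^4S^2A/\Delta$ | Dynamic programming over a confidence set |
| Li & Tsuchiya (2026) | $H\sqrt{SAT}$ | – | Optimization over occupancy measures |
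| **PGR** | $H^{7/4}\sqrt{SAT}$ | $H^{5/2}SA/\Delta$ | **$O(1)$ per step in the worst case** |

## 2. Problem Setup

The state space is a disjoint union of nonempty layers $\mathcal S_1,\dots,\mathcal S_H$, with $S\ge H$ states in total. There are $A\ge2$ actions, and the number of episodes $T\ge3$ is known.

Episode $t$ starts from a state $s_{t,1}\sim\nu$ in $\mathcal S_1$. At step $h$, the player chooses $a_{t,h}$, observes $\ell_t(s_{t,h},a_{t,h})\in[0,1]$, and moves to $s_{t,h+1}\sim P(\cdot\mid s_{t,h},a_{t,h})$ in the next layer. The episode ends after step $H$, and every function of the state is zero at step $H+1$. Both $\nu$ and $P$ are fixed and unknown.

For a Markov policy $\pi$, let $q^\pi(s,a)$ be the probability that an episode visits $(s,a)$. Its entries sum to $H$. We write $q_t$ for this vector under the policy used in episode $t$. The pseudo-regret is

$$\mathcal R(T)=\max_\pi\ \mathbb E\left[\sum_{t=1}^T\langle q_t-q^\pi,\ell_t\rangle\right].$$

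In the adversarial setting, $\ell_t$ is chosen before episode $t$ and may depend on all earlier episodes. Let $\mathcal F_t$ contain those episodes and $\ell_1,\dots,\ell_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

We describe the stochastic setting by a self-bounding constraint (Zimmert & Seldin, 2021). It requires a deterministic policy $\pi^*$ and constants $\Delta\in(0,1]$ and $C\ge0$ such that

$$\mathcal R(T)\ge\Delta D-C,\qquad D=\mathbb E\left[\sum_{t=1}^T\sum_{h=1}^H\mathbf 1\{a_{t,h}\ne\pi^*(s_{t,h})\}\right].\tag{1}$$

For i.i.d. losses, the pseudo-regret is the expected sum of the gaps $Q^*(s,a)-V^*(s)$ of the visited pairs, where $Q^*$ and $V^*$ are the optimal value functions. Thus (1) holds with $C=0$ if each state has a unique optimal action and all other gaps are at least $\Delta$. It also holds if an adversary changes such losses $\ell'_t$ into $\ell_t$ subject to $\mathbb E\sum_{t,h}\max_{s\in\mathcal S_h,a}|\ell_t(s,a)-\ell'_t(s,a)|\le C/2$.

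### 2.1. Model of Computation

States and actions are given by integer indices, and one memory cell holds one real number. Array access, arithmetic, comparison, rounding down, $\exp$, $\log$ and drawing a uniform random number each take unit time.

### 2.2. Geometric Resampling

Suppose that a value $y$ is observed with probability $q$. GR repeats the same random experiment until the observation occurs again. The number $M$ of repetitions has mean $1/q$, so $My$ can replace the importance-weighted value $y/q$. Conditional GR (Chen, Lee & Honda, 2025) shortens this process by conditioning on a necessary event of known probability. Both methods assume that the player can reproduce the experiment, which fails when $P$ is unknown.

## 3. Proposed Algorithm

In this section, we first explain PGR for a single state-action pair. We then give the whole policy and its complexity.

### 3.1. General Idea

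Suppose that we store an observed value $y$ and charge it to the pair in every episode until the next visit. The total charge is $y$ times the waiting time. Under a fixed policy, this is exactly the GR estimator.

Under a changing policy, the visiting probability may fall during the wait. The charge then becomes too large, and the pair looks worse than it is. We prevent this by shrinking the stored value at least as fast as the visiting probability can fall. This requires only a bound on the relative decrease of that probability.

In the next lemma, $Q_t$ is the stored value and $Q_t^+$ is its value after a possible overwrite. The visiting probability is $q_t$, and $Y_t$ is the mean of a new observation.

**Lemma 1.** *Let $T'\le T$. Let $q_t\in[0,1]$ and $Q_t,Y_t\in[0,B]$ be $\mathcal F_t$-measurable scalars. Suppose that $Q_1=0$ and $Q_{t+1}=\rho_tQ_t^+$, where $\rho_t\in[0,1]$ and $Q_t^+\in[0,B]$, and that*

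$$\mathbb E_t[Q_t^+]=(1-q_t)Q_t+q_tY_t\quad\text{for }t\le T',\tag{2}$$

$$q_{t+1}\ge\rho_tq_t\quad\text{whenever }t<T'\text{ and }q_t\ge1/T.\tag{3}$$

*Then*

$$\text{(a)}\quad\mathbb E\sum_{t=1}^{T'}(Q_t-Y_t)\le0,\qquad\text{(b)}\quad\mathbb E\sum_{t=1}^{T'}q_t(Y_t-Q_t)\le B\Big(1+\mathbb E\sum_{t=1}^{T'}(1-\rho_t)\Big).$$

The proof is in Appendix B.1. Part (a) says that the stored values are optimistic in total, however rarely the pair is visited. Part (b) bounds the cost of this optimism to the player by the amount of shrinkage. Neither part restricts how $Y_t$ varies. In particular, $Y_t$ may include the values stored in the next layer, which lets optimism propagate through the MDP.

### 3.2. Passive Geometric Resampling

Define

$$n=\lceil SA/H\rceil,\quad N=\lfloor T/n\rfloor,\quad\Gamma=\min\{H,\sqrt{H\log T}\},\quad\theta=H\sqrt{\Gamma\log A}.$$

Then $n\ge2$, $SA\le nH\le2SA$ and $\Gamma\ge1$. Block $k$ consists of episodes $(k-1)n+1,\dots,kn$ and uses a single policy $\pi_k$.

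Let $\operatorname{ent}(p)=-\sum_ap(a)\log p(a)/\log A\in[0,1]$ be the normalized entropy. Its average over the states visited in block $k\le N$ is

$$z_k=\frac1{nH}\sum_{t\in\text{block }k}\ \sum_{h=1}^H\operatorname{ent}(\pi_k(\cdot\mid s_{t,h})).$$

Let $\psi(x)=\sqrt{\log(e(N+2)/x)/x}$, which is decreasing on $(0,N+2]$. For $1\le k\le N+2$, set

$$Z_k=2+\sum_{j=1}^{k-2}z_j,\qquad\alpha_k=\min\{1,\theta\psi(Z_k)\},\qquad b_k=\theta^2+\sum_{j=1}^k\alpha_j.$$

The learning rate, shrinkage rate, policy and state surcharge are

$$\eta_k=\frac{\log A}{nb_k},\qquad\gamma_k=3H\Gamma n\eta_k,$$

$$\pi_k(a\mid s)\propto\exp(-\eta_kL_{k-2}(s,a)),\qquad c_k(s)=\alpha_k\big(1-\operatorname{ent}(\pi_k(\cdot\mid s))\big),\tag{4}$$

where $L_k$ is the cumulative charge defined in Algorithm 1. The policy in (4) has the same distribution as FTPL with Gumbel perturbations at each state.

---

**Algorithm 1** Policy optimization with PGR

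1. Set $Q_1:=0$ and $L_{-1}:=L_0:=0$.
2. **For** each episode $t=1,\dots,T$, with $k=\lceil t/n\rceil$:
   - Run $\pi_k$ and observe the trajectory and its losses.
   - Let $Q_t^+$ equal $Q_t$, except that for $h=1,\dots,H$,
     $$Q_t^+(s_{t,h},a_{t,h}):=\ell_t(s_{t,h},a_{t,h})+c_k(s_{t,h+1})+Q_t(s_{t,h+1},a_{t,h+1}).$$
   - Set $Q_{t+1}:=\rho_tQ_t^+$, where $\rho_t=e^{-\gamma_k}$ if $t=kn$ and $\rho_t=1$ otherwise.
   - If $t=kn$, set $L_k:=L_{k-1}+G_k$, where $G_k=\sum_{\tau\in\text{block }k}Q_\tau$.

---

Since $c_k\in[0,1]$, induction shows that every value stored in layer $h$ lies in $[0,2(H-h)+1]$. Hence $Q_t,Q_t^+\in[0,2H]$ and $G_k\in[0,2Hn]$. We put $G_0=0$.

The surcharge is needed only for the BOBW guarantee. Lowering the learning rate incurs an entropy penalty at the states visited by the comparator. The surcharge moves this penalty to the states visited by the player, where $z_k$ measures it.

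The next lemma verifies (3) for every transition kernel. Its proof is in Appendix B.2.

**Lemma 2.** *For all $k\le N+1$ and all $(s,a)$:*

*(a) $\pi_{k+1}(a\mid s)\ge e^{-3Hn\eta_k}\pi_k(a\mid s)$.*

*(b) If $q^{\pi_k}(s,a)\ge1/T$, then $q^{\pi_{k+1}}(s,a)\ge e^{-\gamma_k}q^{\pi_k}(s,a)$.*

### 3.3. Complexity

Each step overwrites one table entry. The remaining work takes $O(SA)$ operations per block, and a block has at least $SA$ steps. Because (4) uses $L_{k-2}$, the next policy can be prepared while the current one runs.

**Proposition 3.** *In the model of Section 2.1, Algorithm 1 can be implemented exactly with $O(SA)$ memory, $O(SA)$ initialization time, and $O(1)$ worst-case time per step. The constants do not depend on $S$, $A$, $H$ or $T$.*

The implementation is given in Appendix B.3.

## 4. Regret Analysis

### 4.1. Regret Bounds

The following theorem, together with Proposition 3, is our main result.

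**Theorem 4.** *Against any adaptive adversary, Algorithm 1 satisfies*

$$\mathcal R(T)=O\Big(\sqrt{H^3\Gamma SAT\log A}\Big).$$

*If (1) holds, it also satisfies*

$$\mathcal R(T)=O\Big(\frac U\Delta+\sqrt{\frac{UC}\Delta}\Big),\qquad U=H^2\Gamma SA\log T\log(AT).$$

*The hidden constants are absolute.*

**Remark 1.** Since $\Gamma\le\sqrt{H\log T}$, the theorem gives the rates in Table 1. Since $\Gamma\le H$, it also gives $U\le H^3SA\log T\log(AT)$ and the adversarial bound $O(H^2\sqrt{SAT\log A})$. The latter has no $\log T$ factor and no additive term. The minimax lower bound is $\Omega(H\sqrt{SAT})$ (Jin et al., 2018; Domingues et al., 2021).

**Remark 2.** For $K$-armed bandits, the theorem gives $O(\sqrt{KT\log K})$ and $O(K\log T\log(KT)/\Delta)$. These are weaker than the regret bounds of Chen, Lee & Honda (2025): they have additional logarithmic factors and use only the minimum gap.

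Against adaptive adversaries, one may also want to compete with the best policy for the realized losses. A fixed learning rate achieves this with the same complexity. We claim no stochastic bound for this variant.

**Theorem 5.** *Let $\delta\in(0,1)$ and $\iota=\log(2SA/\delta)$. Run Algorithm 1 with $c_k=0$, with $\eta_k=\eta=\sqrt{\iota/(H\Gamma SAT)}$, and with $\rho_{kn}=e^{-2\gamma}$ for $\gamma=3H\Gamma n\eta$. Against any adaptive adversary, with probability at least $1-\delta$,*

$$\sum_{t=1}^T\sum_{h=1}^H\ell_t(s_{t,h},a_{t,h})-\min_\pi\sum_{t=1}^T\langle q^\pi,\ell_t\rangle=O\Big(\sqrt{H^3\Gamma SAT\iota}\Big).$$

The proof is in Appendix D.

### 4.2. Proof Sketch for Theorem 4

The complete proof is in Appendix C. We first bound the regret of the softmax rule on the stored values.

**Lemma 6.** *For every state $s$ and every distribution $p$ over actions,*

$$\sum_{k=1}^N\Big(nc_k(s)+\langle\pi_k(\cdot\mid s)-p,\,G_k(s,\cdot)\rangle\Big)\le\frac{\log A}{\eta_{N+2}}+12H^2n^2\sum_{k=1}^N\eta_k.$$

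We then apply Lemma 1(a) to the comparator and Lemma 1(b) to the player. No ratio $q^\pi/q_t$ and no transition estimation error appears. The surcharge cancels the growth of the first term in Lemma 6, except for the observed entropies.

**Lemma 7.** *Algorithm 1 satisfies*

$$\mathcal R(T)\le nH\,\mathbb E\left[9\theta^2+\sum_{k=1}^N\alpha_kz_k+18\theta^2\sum_{k=1}^N\frac1{b_k}\right].$$

The choice of $\alpha_k$ balances the two sums.

**Lemma 8.** *Let $Z=Z_{N+2}\in[2,N+2]$ and $\Lambda=\log(e(N+2)/Z)\ge1$. Then*

$$\sum_{k=1}^N\alpha_kz_k\le4\theta\sqrt{Z\Lambda},\qquad\sum_{k=1}^N\frac1{b_k}\le\log\Big(1+\frac N{\theta^2}\Big)+\frac{3\sqrt{Z\Lambda}}\theta.$$

The adversarial bound follows from $Z\Lambda\le N+2$. Under (1), the expected total entropy is controlled by the regret itself, which gives the stochastic bound.

## 5. Conclusion

We replaced the simulations in geometric resampling by the episodes that the player runs anyway. In the unit-cost model and for known $T$, this gives a BOBW policy for tabular MDPs with unknown transitions that takes constant time per step. It remains open whether the same complexity allows the minimax dependence on $H$, a single logarithm in the stochastic bound, or tied optimal actions. Our results are theoretical, and we have not evaluated the policy experimentally.

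# A. Details of Related Literature

**Efficient FTPL.** Work following Chen, Lee & Honda (2025) treats $m$-sets (Chen et al., 2026), matroids (Chen & Honda, 2026) and feedback graphs (Lee & Yoo, 2026).

**Adversarial MDPs.** Jin et al. (2020) obtained $\tilde O(HS\sqrt{AT})$ regret. The dependence on $S$ was reduced to $\sqrt S$ by Tiapkin et al. (2025) under full information. Kulkarni et al. (2026) did so under bandit feedback, with regret $\tilde O(H^{5/2}\sqrt{SAT})$. Li & Tsuchiya (2026) and Zhang (2026) attain the minimax leading term up to logarithms. The closest work computationally is Levy et al. (2026), whose policy uses no transition estimates, critic or occupancy measures. We do not claim a better adversarial rate than theirs. Our contribution is the combination of constant worst-case time, adaptive adversaries and a BOBW guarantee.

**Sources of the techniques.** Using waiting times as inverse probabilities is the Counting Asleep Times technique of Neu & Valko (2014), who applied it to actions with fixed availability probabilities. Lemma 1 treats probabilities that change with the player's own policy, and targets that depend on other stored values. Schneider & Zimmert (2023) also exploit slowly changing policies to handle unknown observation probabilities. The other ingredients come from the following sources.

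- The shrinkage plays the role of implicit exploration (Kocák et al., 2014; Neu, 2015) and resembles the staleness bonus of Sutton (1990).
- The table update is SARSA (Rummery & Niranjan, 1994).
- Exponential weights at each state go back to Even-Dar et al. (2009). Identity (7) is a standard value-difference identity (see Shani et al., 2020).
- Paying for a local penalty with a propagated bonus follows Luo et al. (2021) and Dann et al. (2023).
- The entropy-based learning rate adapts that of Ito et al. (2022).
- Lemma 2(b) uses the argument behind advanced composition in differential privacy (Dwork et al., 2010).
- Sato & Ito (2025) use periodically rebuilt alias tables for EXP3.

# B. Proofs on Passive Geometric Resampling

## B.1. Proof of Lemma 1

With the convention $1/0=\infty$, define

$$x_t=\min\{1/q_t,\ T'+1-t\},\qquad u_t=\min\{1/q_t,\ T'-t\}$$

for $t\le T'$, and put $x_{T'+1}=0$. We claim that

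$$\rho_tx_{t+1}\le u_t,\qquad q_tu_t\le1,\qquad1+(1-q_t)u_t\le x_t.\tag{5}$$

The last two inequalities follow from the definitions. The first is trivial for $t=T'$. For $t<T'$, it follows from (3) if $q_t\ge1/T$. If $q_t<1/T$, then $u_t=T'-t\ge x_{t+1}$, so it holds again.

By (2), (5) and nonnegativity,

$$\mathbb E_t[x_{t+1}Q_{t+1}]\le u_t\big((1-q_t)Q_t+q_tY_t\big)\le x_tQ_t-Q_t+Y_t.$$

Take expectations and sum over $t$. Both boundary terms vanish, which proves (a).

For (b), note that $q_t(Y_t-Q_t)=\mathbb E_t[Q_t^+-Q_t]$ by (2). On every sample path,

$$\sum_{t=1}^{T'}(Q_t^+-Q_t)=Q_{T'+1}+\sum_{t=1}^{T'}(1-\rho_t)Q_t^+\le B\Big(1+\sum_{t=1}^{T'}(1-\rho_t)\Big).\tag{6}$$

Taking expectations proves (b). ∎

## B.2. Proof of Lemma 2

Let $\varepsilon=2Hn\eta_k$. Since $b_k\ge\theta^2$, we have $\eta_k\le1/(nH^2\Gamma)$, and hence $H\varepsilon\le2$.

Put $g=\eta_kG_{k-1}\in[0,\varepsilon]$ and define an intermediate policy by $\pi'(a\mid s)\propto\pi_k(a\mid s)e^{-g(s,a)}$. Its normalizing constant is at most one, so $\pi'\ge e^{-\varepsilon}\pi_k$.

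Next, $\pi_{k+1}\propto(\pi')^r$, where $r=b_k/b_{k+1}\in(0,1]$ and $1-r\le1/b_k$. By concavity,

$$\sum_a\pi'(a\mid s)^r\le A^{1-r}\le e^{n\eta_k}=e^{\varepsilon/(2H)}.$$

Since $(\pi')^r\ge\pi'$, we obtain $\pi_{k+1}\ge e^{-\varepsilon/(2H)}\pi'$. Together these bounds prove (a).

If $\Gamma=H$, part (b) follows by multiplying (a) along each trajectory. Suppose then that $\Gamma=\sqrt{H\log T}$.

Fix the policies, and consider one trajectory $(s_h,a_h)_{h\le H}$ drawn from $\pi_k$. Let $E$ be the event that it visits the given pair, so that $\mathbb P(E)\ge1/T$. Define

$$\bar g(s)=\sum_a\pi_k(a\mid s)g(s,a),\qquad M=\sum_{h=1}^H\big(g(s_h,a_h)-\bar g(s_h)\big).$$

Given the trajectory up to $s_h$, the $h$-th summand has mean zero and lies in an interval of length $\varepsilon$. Hoeffding's lemma therefore gives $\mathbb E[e^{\lambda M}]\le e^{H\lambda^2\varepsilon^2/8}$ for all $\lambda>0$. By Jensen's inequality,

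$$\mathbb E[M\mid E]\le\inf_{\lambda>0}\frac1\lambda\log\frac{\mathbb E[e^{\lambda M}]}{\mathbb P(E)}\le\inf_{\lambda>0}\Big(\frac{\log T}\lambda+\frac{H\lambda\varepsilon^2}8\Big)=\frac{\varepsilon\Gamma}{\sqrt2}.$$

Hoeffding's lemma also bounds the normalizing constant of $\pi'(\cdot\mid s)$ by $e^{-\bar g(s)+\varepsilon^2/8}$. The likelihood ratio of the trajectory under $\pi'$ relative to $\pi_k$ is thus at least $e^{-M-H\varepsilon^2/8}\ge e^{-M-\varepsilon/4}$. Using Jensen's inequality again,

$$\frac{q^{\pi'}(s,a)}{q^{\pi_k}(s,a)}\ge\mathbb E\big[e^{-M-\varepsilon/4}\mid E\big]\ge e^{-\varepsilon\Gamma/\sqrt2-\varepsilon/4}.$$

Passing from $\pi'$ to $\pi_{k+1}$ multiplies each trajectory probability by at least $e^{-\varepsilon/2}$. Finally, $\varepsilon(\Gamma/\sqrt2+3/4)\le\frac32\varepsilon\Gamma=\gamma_k$ because $\Gamma\ge1$. ∎

## B.3. Proof of Proposition 3

**Records.** For each pair, store four numbers $(\tau,v,u,w)$, initially $(1,0,0,0)$. Here $\tau$ is the last episode in which the record was accessed. If $k$ is the block of $\tau$, then once episode $\tau$ is over the record satisfies

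$$v=Q_\tau^+(s,a),\qquad u=\sum_{j\le\tau}Q_j(s,a),\qquad w=L_{k-1}(s,a).$$

The background job below accesses every record in every complete block. The next access therefore occurs in an episode $t$ of block $k$ or $k+1$. If $t>\tau$, we advance the record as follows.

1. If $t$ is in block $k+1$, set $u:=u+(kn-\tau)v$, then $w:=u$, $v:=e^{-\gamma_k}v$ and $\tau:=kn$.
2. Set $u:=u+(t-\tau)v$ and $\tau:=t$.

This takes constant time. The pair was not visited in between, so now $v=Q_t(s,a)$, and $u$ and $w$ are correct.

**Steps.** For each state, store the entropy and an alias table of the current policy. An alias table for $A$ outcomes is built deterministically in $O(A)$ time and produces a sample in $O(1)$ worst-case time (Vose, 1991).

At step $h$, sample $a_{t,h}$, advance the record of $(s_{t,h},a_{t,h})$, and read its value. If $h>1$, use this value to overwrite the field $v$ of the preceding pair. Also add the stored entropy to the running sum for $z_k$. The last pair is overwritten when its loss is observed. Because the layers are disjoint, each value is read before it is overwritten.

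**Background job.** At the start of block $k$, the values $z_1,\dots,z_{k-1}$ are known. Hence $\alpha_{k+1}$, $b_{k+1}$ and $\eta_{k+1}$ can be computed from running sums in constant time.

During block $k$, a job advances each record to the current episode and reads $w=L_{k-1}(s,a)$. It builds the entropies and alias tables of $\pi_{k+1}$ in a second buffer. The job takes $O(SA)$ operations, and we spread it evenly over the $nH\ge SA$ steps of the block. The buffers are exchanged at the end of the block by swapping pointers. ∎

# C. Proofs of Regret Analysis

## C.1. Proof of Lemma 6

We omit the state from the notation. The distribution $\pi_k$ minimizes

$$F_k(p)=\langle p,L_{k-2}\rangle+\frac{\log A}{\eta_k}\big(1-\operatorname{ent}(p)\big).$$

Since $\log A/\eta_k-\log A/\eta_{k-1}=n\alpha_k$, for $2\le k\le N+2$ we have

$$F_k(\pi_k)=F_{k-1}(\pi_k)+\langle\pi_k,G_{k-2}\rangle+nc_k\ge F_{k-1}(\pi_{k-1})+\langle\pi_k,G_{k-2}\rangle+nc_k.$$

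The policy $\pi_1$ is uniform, so $F_1(\pi_1)=c_1=0$. Summing and dropping the nonnegative terms $c_{N+1}$ and $c_{N+2}$ gives

$$\sum_{k=1}^N\big(nc_k+\langle\pi_{k+2},G_k\rangle\big)\le F_{N+2}(p)\le\langle p,L_N\rangle+\frac{\log A}{\eta_{N+2}}.$$

Applying Lemma 2(a) twice, with $\eta_{k+1}\le\eta_k$, shows that $\pi_k-\pi_{k+2}\le6Hn\eta_k\pi_k$ in every coordinate. Since $G_k\in[0,2Hn]$, it follows that $\langle\pi_k-\pi_{k+2},G_k\rangle\le12H^2n^2\eta_k$. ∎

## C.2. Proof of Lemma 7

Fix a comparator $\pi$ and let $T'=Nn$. The episodes after $T'$ contribute at most $nH$. For an episode $t\le T'$ in block $k$, define

$$V_t(s)=c_k(s)+\sum_a\pi_k(a\mid s)Q_t(s,a),\qquad Y_t(s,a)=\ell_t(s,a)+\sum_{s'}P(s'\mid s,a)V_t(s').$$

Given $\mathcal F_t$ and a visit to $(s,a)$, the value written to that pair has mean $Y_t(s,a)\in[0,2H]$. Thus (2) holds for each pair. Condition (3) holds inside blocks because the policy is fixed, and between blocks by Lemma 2(b). Lemma 1 therefore applies to each pair with $B=2H$.

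Regard $V_t(s)$ as a function of $(s,a)$. Telescoping over the layers gives, for every policy $\sigma$,

$$\langle q^\sigma,\ell_t\rangle=\sum_s\nu(s)V_t(s)+\langle q^\sigma,Y_t-V_t\rangle.\tag{7}$$

Applying this to $\pi_k$ and to $\pi$, we obtain

$$\langle q_t-q^\pi,\ell_t\rangle=\underbrace{\langle q_t,Y_t-Q_t\rangle}_{\text{(I)}}+\underbrace{\langle q_t,Q_t-V_t\rangle}_{\text{(II)}}+\underbrace{\langle q^\pi,Q_t-Y_t\rangle}_{\text{(III)}}+\underbrace{\langle q^\pi,V_t-Q_t\rangle}_{\text{(IV)}}.$$

We bound the expected sum of each term over $t\le T'$. All sums over $k$ run from $1$ to $N$.

**Term (I).** We have $1-e^{-\gamma_k}\le\gamma_k$ and $2H\gamma_k=6\theta^2/b_k$. By Lemma 1(b), the expected sum is at most

$$2HSA\Big(1+\mathbb E\sum_k\gamma_k\Big)\le nH\,\mathbb E\Big[2H+6\theta^2\sum_k\frac1{b_k}\Big].$$

**Term (II).** This term equals $-\mathbb E_t\sum_hc_k(s_{t,h})$. Its expected sum is $-nH\,\mathbb E\sum_k\alpha_k(1-z_k)$.

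**Term (III).** The vector $q^\pi$ is nonnegative and not random. By Lemma 1(a), the expected sum is at most zero.

**Term (IV).** Apply Lemma 6 at each state with $p=\pi(\cdot\mid s)$. The state weights $\sum_aq^\pi(s,a)$ sum to $H$, so the sum is at most

$$nH\Big[b_{N+2}+12H^2\log A\sum_k\frac1{b_k}\Big]\le nH\Big[\theta^2+2+\sum_k\alpha_k+12\theta^2\sum_k\frac1{b_k}\Big].$$

When we add these bounds, the sums $\sum_k\alpha_k$ in (II) and (IV) cancel. Including the final episodes, the terms outside the sums total $nH(\theta^2+2H+3)$. This is at most $9nH\theta^2$ because $\theta^2\ge H\log2$. ∎

## C.3. Proof of Lemma 8

Let $w_k=\sum_{j\le k}z_j$. Since $z_j\le1$, we have $w_k\le Z_k$. As $\psi$ is decreasing, $\alpha_kz_k\le\theta\int_{w_{k-1}}^{w_k}\psi(x)\,dx$. By the Cauchy–Schwarz inequality,

$$\int_0^Z\psi(x)\,dx\le\left(\int_0^Z\frac{dx}{\sqrt x}\int_0^Z\frac{\log(e(N+2)/x)}{\sqrt x}\,dx\right)^{1/2}=2\sqrt{Z(\Lambda+2)}\le4\sqrt{Z\Lambda}.$$

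This proves the first inequality.

The sequence $\alpha_k$ is nonincreasing, so $b_k\ge\theta^2+k\alpha_k$. The indices with $\alpha_k=1$ contribute at most

$$\sum_{k=1}^N\frac1{\theta^2+k}\le\log\Big(1+\frac N{\theta^2}\Big).$$

For the other indices, $Z_k\le\min\{2k,Z\}$ gives

$$\frac1{b_k}\le\frac1{k\theta\psi(Z_k)}\le\frac{\sqrt{\min\{2k,Z\}}}{k\theta\sqrt\Lambda}.$$

The function $\sqrt{\min\{2x,Z\}}/x$ is decreasing. Its sum over $k\le N$ is therefore at most

$$\int_0^{N+2}\frac{\sqrt{\min\{2x,Z\}}}x\,dx=\sqrt Z\Big(2+\log\frac{2(N+2)}Z\Big)\le3\Lambda\sqrt Z.$$

This proves the second inequality. ∎

## C.4. Proof of Theorem 4

Lemmas 7 and 8 give

$$\mathcal R(T)\le nH\Big(9\theta^2+18\theta^2\log(1+N/\theta^2)+58\theta\,\mathbb E\sqrt{Z\Lambda}\Big).\tag{8}$$

**Adversarial setting.** If $T<3n\theta^2$, then $\mathcal R(T)\le HT\le H\theta\sqrt{3nT}$.

Otherwise $N\ge\max\{2,\theta^2\}$, because $\theta^2\ge\log2$. We use $Z\Lambda\le N+2\le2N$ and $\log(1+x)\le\sqrt x$ in (8) to obtain

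$$\mathcal R(T)\le110\,nH\theta\sqrt N\le110\,H\theta\sqrt{nT}.$$

In both cases the claim follows from $H\theta\sqrt{nT}\le\sqrt{2H^3\Gamma SAT\log A}$.

**Stochastic setting.** Let $p$ be a distribution with mass $1-x$ on one specified action. Its entropy satisfies

$$\operatorname{ent}(p)\log A\le x\log\frac{eA}x\le x\log(AT)+\frac1T,$$

where the second inequality is $y\log(e/y)\le1$ with $y=xT$.

Apply this at each visited state $s$, taking $\pi^*(s)$ as the specified action. Then $x$ is the conditional probability of deviating from $\pi^*$ at that step. There are at most $HT$ steps and $n\log A>1$, so

$$\mathbb E[Z]\le3+\frac{D\log(AT)}{nH\log A}.$$

Both $\Lambda$ and $\log(1+N/\theta^2)$ are at most $2\log T$. Moreover, $\theta\le2\theta^2$ and $nH\theta^2\le2H^2\Gamma SA\log A$. By Jensen's inequality, (8) yields

$$\mathcal R(T)\le\kappa U+\kappa\sqrt{UD}$$

for an absolute constant $\kappa$. We may assume $\mathcal R(T)\ge0$. By (1), $D\le(\mathcal R(T)+C)/\Delta$, and hence

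$$\mathcal R(T)\le\kappa U+\frac{\mathcal R(T)}2+\frac{\kappa^2U}{2\Delta}+\kappa\sqrt{\frac{UC}\Delta}.$$

Rearranging and using $\Delta\le1$ completes the proof. ∎

# D. Proof of the High-Probability Bound

We prove Theorem 5. If $\eta>1/(nH^2\Gamma)$, then $T<4H\Gamma SA\iota$, and the trivial bound $HT$ suffices. Assume therefore that $\eta\le1/(nH^2\Gamma)$.

The proofs of Lemmas 2 and 6 then apply with $\alpha_k=0$ and $r=1$. We use $T'=Nn$, $V_t$ and $Y_t$ from Appendix C.2. Since $c_k=0$, we now have $Q_t,Q_t^+,Y_t\in[0,H]$. Note also that $\eta Hn\le\min\{1,\gamma\}$.

**Optimism.** Fix a pair, and take $x_t$ and $u_t$ from Appendix B.1. Let $m_t\in\{1,\dots,n\}$ be the number of episodes remaining in the current block, including $t$. Set

$$\tilde x_t=e^{\eta Hm_t}x_t,\qquad\tilde u_t=e^{\eta H(m_t-1)}u_t.$$

Then $\rho_t\tilde x_{t+1}\le\tilde u_t$. Inside a block, this follows from $x_{t+1}\le u_t$. At the end of a block, Lemma 2(b) and the argument for (5) give $e^{-\gamma}x_{t+1}\le u_t$. The second factor $e^{-\gamma}$ in $\rho_t$ absorbs $e^{\eta Hn}$.

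By (2) and $q_tu_t\le1$,

$$\mathbb E_t[1+\eta\tilde x_{t+1}Q_{t+1}]\le1+\eta\tilde u_t\big((1-q_t)Q_t+q_tY_t\big)\le\big(1+\eta\tilde u_t(1-q_t)Q_t\big)\exp\big(\eta e^{\eta Hn}Y_t\big).$$

By $1+\eta Q_t\le e^{\eta H}$ and the last inequality in (5),

$$(1+\eta Q_t)\big(1+\eta\tilde u_t(1-q_t)Q_t\big)\le1+\eta Q_te^{\eta Hm_t}\big(1+(1-q_t)u_t\big)\le1+\eta\tilde x_tQ_t.$$

Consequently,

$$W_t=(1+\eta\tilde x_tQ_t)\prod_{\tau<t}(1+\eta Q_\tau)\exp\big(-\eta e^{\eta Hn}Y_\tau\big)$$

is a nonnegative supermartingale with $W_1=1$. By Markov's inequality, $\log W_{T'+1}\le\iota$ with probability at least $1-e^{-\iota}$. On this event, the inequalities $\log(1+x)\ge x-x^2/2$ and $e^x\le1+2x$ for $x\in[0,1]$ give

$$\sum_{t=1}^{T'}(Q_t-Y_t)\le\frac\iota\eta+3\eta H^2nT.$$

By a union bound, this holds for all pairs with probability at least $1-\delta/2$. Combining it with (7) and Lemma 6, we obtain, simultaneously for all $\pi$,

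$$\sum_{t=1}^{T'}\Big(\sum_s\nu(s)V_t(s)-\langle q^\pi,\ell_t\rangle\Big)\le\frac{2H\iota}\eta+15\eta H^3nT.\tag{9}$$

**The player's loss.** The update rule telescopes along each trajectory:

$$\sum_{h=1}^H\ell_t(s_{t,h},a_{t,h})=Q_t(s_{t,1},a_{t,1})+\sum_{s,a}\big(Q_t^+(s,a)-Q_t(s,a)\big).$$

By (6), the last term sums over $t\le T'$ to at most

$$HSA(1+2\gamma N)\le HSA+6\eta H^2\Gamma SAT.$$

The first term lies in $[0,H]$ and has conditional mean $\sum_s\nu(s)V_t(s)$. By the Azuma–Hoeffding inequality, its sum exceeds the sum of these means by at most $H\sqrt{T\iota/2}$, with probability at least $1-\delta/2$.

Add these bounds to (9), and add $nH$ for the final episodes. Since $nH\le2SA$ and $HSA\le1/\eta$, the regret is

$$O\Big(\frac{H\iota}\eta+\eta H^2\Gamma SAT+H\sqrt{T\iota}\Big)=O\Big(\sqrt{H^3\Gamma SAT\iota}\Big)$$

with probability at least $1-\delta$. ∎
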